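# Uniform Limit Theorems and Data-Driven Histograms for Associated Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Vapnik–Chervonenkis (VC) inequality for finite associated random measures in which the dependence enters only through the variance of the total mass. For a stationary associated sequence whose total masses have summable covariances, it gives the rate $(\log n/n)^{1/2}$ uniformly over any VC class. Under the same assumption, we prove the uniform central limit theorem for bounded classes with integrable bracketing entropy. These include the semialgebraic sets of bounded complexity, whatever the law of the sequence. For an arbitrary VC class we prove it when, in addition, the total mass has a moment of order $p>2$ and the tails of the covariance series are $o(1/\log n)$. Summable covariances also suffice for the almost complete $L^1$ convergence of truncated histogram estimators of a bounded Radon–Nikodym derivative, on data-dependent partitions with $o(n/\log n)$ shrinking cells taken from a VC class.

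**AMS Mathematics Subject Classifications (2020):** 60F17, 60G57, 60E15, 62G05.

**Key words:** association, random measure, Vapnik–Chervonenkis class, uniform central limit theorem, histogram.

## 1. Introduction

Many estimation problems for point processes reduce to estimating the Radon–Nikodym derivative of one mean measure with respect to another. Jacob and Oliveira [15] studied the histogram estimator of this derivative for associated samples of random measures, under bounds on the summed covariance measures. Their results concern deterministic partitions and finitely many points of the base space. They left out almost complete convergence, because the available inequalities required higher moments (Birkel [4]) or boundedness (Ioannides and Roussas [14]), together with decay rates for the covariances. We ask how much of the uniform theory of independent samples survives when only second moments and summable covariances are assumed.

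For independent observations, that theory starts with Vapnik and Chervonenkis [23] and is presented in van der Vaart and Wellner [22]. Lugosi and Nobel [17] applied it to data-dependent partitions, and Francisci and Vidyashankar [11] recently gave uniform limit theorems for independent point processes. Under ergodic sampling, Adams and Nobel [1] proved the uniform law of large numbers for VC classes, without a rate. Arcones and Yu [2] proved the uniform central limit theorem under absolute regularity at a polynomial rate. Under association, the maximal inequalities of Newman and Wright [19] treat intervals and planar rectangles, while the limit theorems of Burton and Waymire [6] and Poinas et al. [21] are not uniform over general classes of sets. The empirical distribution function of associated real variables (see Louhichi [16]) is a different object, since Dirac masses at random points are not associated, as observed in [15].

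Our first result, Theorem 3.1, implies that an associated random measure $\xi$ on $\mathbf S$, with mean $\nu$ and $0<\sigma^2=\operatorname{Var}\xi(\mathbf S)<\infty$, satisfies
$$
\mathbb E\sup_{A\in\mathcal C}|\xi(A)-\nu(A)|\leqslant C\sigma\sqrt{V\log\bigl(2+\nu(\mathbf S)/\sigma\bigr)}\tag{1}
$$
for every countable class $\mathcal C$ of VC dimension at most $V$, where $V\geqslant1$ and $C$ is absolute. No mixing, stationarity or higher moment is involved. For semialgebraic sets of bounded complexity we remove the logarithm, with a constant depending on the complexity.

We then consider stationary associated samples whose total masses have summable covariances. Theorem 4.1 gives almost complete convergence of truncated histograms of a bounded derivative, in $L^1$ rather than pointwise, allowing data-dependent partitions of controlled complexity. Theorem 5.1 gives the uniform central limit theorem for bounded classes with integrable bracketing entropy. It also covers all VC classes, given a moment of order $p>2$ and a logarithmic strengthening of summability. We do not know whether these two extra conditions, or the logarithm in (1), are necessary for general VC classes.

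Several ideas are borrowed. Domination by a monotone function is Newman's device [18]. The combination of a sparse subsample with exponential weights was suggested by the stable learning algorithm of Dagan and Feldman [9]. Controlling a Poisson approximation by a variance is familiar from Barbour et al. [3], and the product weights of Lemma 5.2 appear in Cesa-Bianchi et al. [7]. Lemma 2.1(c) parallels the passage from a variance inequality to exponential concentration in Gromov and Milman [12].

## 2. Preliminaries

Let $\mathbf S$ be a complete separable metric space and $\mathcal M$ the set of finite nonnegative Borel measures on it, with the usual order and the $\sigma$-algebra generated by the evaluations. We write $x(f)=\int f\,\mathrm dx$, and $\|x\|$ for the total variation norm. All random measures take values in $\mathcal M$ and have square integrable total mass. A family of them is *associated* if any two nondecreasing, measurable, square integrable functions of finitely many members have nonnegative covariance. This applies in particular to a single random measure, and it is preserved by nondecreasing maps.

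On a sequence $(\xi_t)_{t\in\mathbb Z}$ we will impose the following conditions:

**(A1)** the sequence is strictly stationary and associated;

**(A2)** $\sigma_\xi^2=\sum_{t\in\mathbb Z}c(t)<\infty$, where $c(t)=\operatorname{Cov}(\xi_0(\mathbf S),\xi_t(\mathbf S))$.

They do not imply strong mixing, as is seen by multiplying a fixed nonzero measure by $\sum_{i\geqslant0}2^{-i}B_{t-i}$, with independent fair Bernoulli variables $B_t$. Under these conditions put $\nu=\mathbb E\xi_0$ and $\overline\xi_n=n^{-1}\sum_{t=1}^n\xi_t$, and define the finite measure
$$
m(A)=\nu(A)+\sum_{t\in\mathbb Z}\operatorname{Cov}(\xi_0(A),\xi_t(\mathbf S)).
$$

For an associated random measure $\xi$ and a bounded Borel function $f$,
$$
\operatorname{Var}\xi(f)\leqslant\operatorname{Cov}(\xi(f^2),\xi(\mathbf S)).\tag{2}
$$
For simple $f$ this follows from $2ab\leqslant a^2+b^2$ and the nonnegativity of the covariances. Uniform approximation gives the general case. Hence, under **(A1)** and **(A2)**, for finite $J\subset\mathbb Z$,
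$$
\operatorname{Var}\sum_{t\in J}\xi_t(f)\leqslant |J|\,m(f^2).\tag{3}
$$

Classes of sets or functions are assumed to be countable, with Borel members. As usual, the results extend to classes whose members are pointwise limits of sequences from a countable subclass. Unless stated otherwise, the functions of a class $\mathcal F$ take values in $[0,1]$.

Let $N(\mathcal F,\varepsilon)$ be the supremum, over probability measures $Q$, of the least size of an $\varepsilon$-net of $\mathcal F$ in $L^1(Q)$, with centres in $\mathcal F$. Put
$$
H(\mathcal F,\varepsilon)=1+\log N(\mathcal F,\varepsilon).
$$
For a class of sets, or a VC-subgraph class, of dimension at most $V$, we have $H(\mathcal F,\varepsilon)\leqslant CV\log(2/\varepsilon)$ for $0<\varepsilon\leqslant1$ (Theorems 2.6.4 and 2.6.7 in [22]). We denote by $N_{[\,]}(\mathcal F,\varepsilon,m)$ the least number of brackets $\{f:l\leqslant f\leqslant l+g\}$, with $m(g^2)\leqslant\varepsilon^2$, needed to cover $\mathcal F$.

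In the next two lemmas, $\zeta=(\zeta_1,\dots,\zeta_r)$ is associated. Functions on $\mathcal M^r$ are measurable and are identified with their values at $\zeta$, which are supposed square integrable. We say that $\varphi$ is *dominated* by $T$ if $T+\varphi$ and $T-\varphi$ are nondecreasing. Domination is preserved by adding constants and by taking finite-valued countable suprema.

LEMMA 2.1.

(a) *If $\varphi$ is dominated by $T$ and $U$ is nondecreasing, then $|\operatorname{Cov}(U,\varphi)|\leqslant\operatorname{Cov}(U,T)$ and $\operatorname{Var}\varphi\leqslant\operatorname{Var}T$.*

(b) *If $\varphi$ and $T-\varphi$ are both nondecreasing, or both nonincreasing, then $\mathbb E(\varphi-\mathbb E\varphi-t)_+\leqslant\mathbb E(T-\mathbb ET-t)_+$ for every $t$.*

(c) *If $\varphi_1,\dots,\varphi_N$ are dominated by $T$, then*
$$
\mathbb E\max_j\varphi_j\leqslant\max_j\mathbb E\varphi_j+\lceil\log_2N\rceil(\operatorname{Var}T)^{1/2}.
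$$

*Proof.* For (a), expand $\operatorname{Cov}(U,T\pm\varphi)\geqslant0$ and $\operatorname{Cov}(T+\varphi,T-\varphi)\geqslant0$.

For (b), let $A=\{\varphi-\mathbb E\varphi>t\}$. Then $\operatorname{Cov}(T-\varphi,\mathbf I_A)\geqslant0$, so the left side is at most $\mathbb E[(T-\mathbb ET-t)\mathbf I_A]$.

For (c) with $N=2$, part (a) gives
$$
\mathbb E\max_{j=1,2}(\varphi_j-\mathbb E\varphi_j)=\tfrac12\mathbb E|(\varphi_1-\mathbb E\varphi_1)-(\varphi_2-\mathbb E\varphi_2)|\leqslant(\operatorname{Var}T)^{1/2}.
$$
In general, split the functions into two groups of size at most $\lceil N/2\rceil$. The two maxima are dominated by $T$, so induction applies. □

The next lemma allows the integrand of a centred random measure to depend on the measure itself.

LEMMA 2.2. *Let $\rho:\mathcal M^r\to\mathcal M$ be nondecreasing. Let $K:\mathbf S\times\mathcal M^r\to\mathbb R$ be bounded and measurable, and suppose that, for finitely many bounded Borel functions $f_j$,*
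$$
|K(s,x)-K(s',y)|\leqslant\max_j|f_j(s)-f_j(s')|+\sum_lL_l\|x_l-y_l\|.
$$
*Then*
$$
\left|\mathbb E\int K(s,\zeta)\,(\rho-\mathbb E\rho)(\mathrm ds)\right|\leqslant\sum_lL_l\operatorname{Cov}(\rho(\mathbf S),\zeta_l(\mathbf S)).
$$

*Proof.* Partition $\mathbf S$ into finitely many Borel sets $A_i$ on which every $f_j$ oscillates by at most $\delta$, and choose $s_i\in A_i$. The expectation differs from $\sum_i\operatorname{Cov}(\rho(A_i),K(s_i,\zeta))$ by at most $2\delta\,\mathbb E\rho(\mathbf S)$. Each $K(s_i,\cdot)$ is dominated by $\sum_lL_l\zeta_l(\mathbf S)$. Apply Lemma 2.1(a), sum over $i$ and let $\delta\to0$. □

We end this section with a standard estimate for independent points.

LEMMA 2.3. *Let $\pi:\mathcal F\to\mathcal F$ take at most $N(\mathcal F,\varepsilon)<\infty$ values, and put $\mathcal H=\{|f-\pi f|:f\in\mathcal F\}$. Let $\chi$ be a Poisson process, or a finite sum of independent point processes with at most one point each. If $\mathbb E\chi(\mathbf S)\leqslant a$ and $\sup_{h\in\mathcal H}\mathbb E\chi(h)\leqslant\varepsilon a$, then*
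$$
\mathbb E\sup_{h\in\mathcal H}\chi(h)\leqslant10\varepsilon a+16H(\mathcal F,\varepsilon).
$$

*Proof.* Call the left side $W$, and write $N=N(\mathcal F,\varepsilon)$ and $H=H(\mathcal F,\varepsilon)$. Attach independent symmetric signs $e_i$ to the points $s_i$ of $\chi$. In both cases, symmetrization with an independent copy gives
$$
W\leqslant\varepsilon a+2\,\mathbb E\sup_h\Bigl|\sum_ie_ih(s_i)\Bigr|.
$$
Given $\chi\neq0$, classify the functions $f$ by $\pi f$ and by their nearest centre in an $\varepsilon$-net for $\chi/\chi(\mathbf S)$. This gives a $2\varepsilon$-net of $\mathcal H$, contained in $\mathcal H$, with at most $N^2$ elements. Since $h^2\leqslant h$ and $\log(2N^2)\leqslant2H$, the conditional expectation of the maximum over this net is at most $2(H\sup_h\chi(h))^{1/2}$. Therefore
$$
W\leqslant5\varepsilon a+4\sqrt{HW}\leqslant5\varepsilon a+W/2+8H.
$$
As $W\leqslant a<\infty$, the result follows. □

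## 3. Maximal Inequalities

In this section $\xi$ is an associated random measure, $\nu=\mathbb E\xi$, $X=\xi-\nu$ and $\sigma^2=\operatorname{Var}\xi(\mathbf S)$. By (2), we may suppose that $\sigma>0$.

THEOREM 3.1. *For every class $\mathcal F$ of $[0,1]$-valued functions and every $\varepsilon>0$,*
$$
\mathbb E\sup_{f\in\mathcal F}|X(f)|\leqslant8\sigma\sqrt{H(\mathcal F,\varepsilon)}+11\varepsilon\,\nu(\mathbf S).
$$

The proof uses two lemmas. The first treats a finite net. The second controls the distance to the net, by comparing a sparse sample drawn from $\xi$ with a Poisson process.

LEMMA 3.2. *If $\mathcal D$ consists of $N$ functions with values in $[-1,1]$, then $\mathbb E\max_{f\in\mathcal D}X(f)\leqslant2\sigma\sqrt{\log N}$.*

*Proof.* For $\beta>0$, let $w_f(x)$ be the probability weights on $\mathcal D$ proportional to $\exp\{\beta(x-\nu)(f)\}$, and let $K(s,x)=\sum_fw_f(x)f(s)$. The entropy of these weights is at most $\log N$, so
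$$
\max_fX(f)\leqslant\frac1\beta\log\sum_fe^{\beta X(f)}\leqslant\frac{\log N}{\beta}+\int K(s,\xi)\,X(\mathrm ds).
$$
The derivative of $K(s,\cdot)$ in the direction of a signed measure $z$ is $\beta$ times the covariance of $f(s)$ and $z(f)$ under the weights. Its modulus is thus at most $\beta\|z\|$. By Lemma 2.2, the last integral has expectation at most $\beta\sigma^2$. Optimize over $\beta$. □

LEMMA 3.3. *Let $\mathcal H$ be a class of $[0,1]$-valued functions, let $\gamma>0$, and let $\chi_x$ denote a Poisson process with mean $\gamma x$. Then*
$$
\mathbb E\sup_{h\in\mathcal H}\xi(h)\leqslant\frac1\gamma\,\mathbb E\sup_{h\in\mathcal H}\chi_\nu(h)+\frac{\gamma\sigma^2}{2}.
$$

*Proof.* By monotone convergence we may take $\mathcal H$ finite. Put $g(x)=\max_hx(h)$ and, for deterministic $x$,
$$
\Psi(x)=\mathbb Eg(\chi_x),\qquad K(s,x)=\mathbb E[g(\chi_x+\delta_s)-g(\chi_x)].
$$
The increment of $g$ lies in $[0,1]$, and $\chi_x$ and $\chi_y$ can be coupled so as to differ with probability at most $\gamma\|x-y\|$. Hence
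$$
|K(s,x)-K(s',y)|\leqslant\max_h|h(s)-h(s')|+\gamma\|x-y\|.
$$
The measures $\nu+uX$, $0\leqslant u\leqslant1$, are nonnegative. Termwise differentiation of
$$
\Psi(x)=e^{-\gamma x(\mathbf S)}\sum_{j\geqslant1}\frac{\gamma^j}{j!}\int g(\delta_{s_1}+\dots+\delta_{s_j})\,\mathrm dx^{\otimes j}
$$
along this segment gives
$$
\Psi(\xi)-\Psi(\nu)=\gamma\int_0^1\!\!\int K(s,\nu+uX)\,X(\mathrm ds)\,\mathrm du.
$$
By Lemma 2.2, the inner integral has expectation at most $u\gamma\sigma^2$. Thus $\mathbb E\Psi(\xi)\leqslant\Psi(\nu)+\gamma^2\sigma^2/2$. Finally, $\Psi(x)\geqslant\gamma g(x)$ by Jensen's inequality. □

*Proof of Theorem 3.1.* Suppose that $H=H(\mathcal F,\varepsilon)$ is finite, and let $\pi f$ be the nearest centre to $f$ in a minimal $\varepsilon$-net for $\nu/\nu(\mathbf S)$. Then
$$
|X(f)|\leqslant|X(\pi f)|+\xi(|f-\pi f|)+\varepsilon\nu(\mathbf S).
$$
Lemma 3.2, applied to the functions $\pm\pi f$, bounds the expected supremum of the first term by $2\sigma\sqrt H$. Lemmas 3.3 and 2.3, with $a=\gamma\nu(\mathbf S)$, bound that of the second by
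$$
10\varepsilon\nu(\mathbf S)+16H/\gamma+\gamma\sigma^2/2.
$$
Choose $\gamma=\sqrt{32H}/\sigma$. □

Taking $\varepsilon=\min(1,\sigma/\nu(\mathbf S))$ gives (1). Under **(A1)** and **(A2)**, the theorem applied to $\overline\xi_n$ gives
$$
\mathbb E\sup_{f\in\mathcal F}|\overline\xi_n(f)-\nu(f)|\leqslant8\sigma_\xi\sqrt{\frac{H(\mathcal F,\varepsilon)}{n}}+11\varepsilon\,\nu(\mathbf S).\tag{4}
$$

When brackets are available, the variance may be localized inside each of them. This leads to a bound with no remainder term.

THEOREM 3.4. *Let $m$ be a finite measure such that $\nu$ is bounded by a multiple of $m$, and $\operatorname{Var}\xi(h)\leqslant m(h^2)$ for all bounded $h$. Suppose that $l\leqslant f\leqslant l+g$ for all $f\in\mathcal F$, with $l,g$ bounded and $m(g^2)\leqslant\delta^2$, $\delta>0$. Then, for either sign,*
$$
\mathbb E\sup_{f\in\mathcal F}\pm X(f-l)\leqslant4\int_0^\delta\lceil\log_2N_{[\,]}(\mathcal F,\varepsilon,m)\rceil\,\mathrm d\varepsilon.
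$$

*Proof.* Suppose that the integral is finite. Put $\delta_k=2^{-k}\delta$ and $N_k=N_{[\,]}(\mathcal F,\delta_k,m)$. Start with the single cell $\mathcal F$ at level $0$, with its given bracket. Split each cell of level $k$ into at most $N_{k+1}$ cells, each contained in a $\delta_{k+1}$-bracket. For a cell $A$ of positive level, let $l_A$ and $l_A+g_A$ be the pointwise infimum and supremum of its members. For every cell, put $M_A=\sup_{f\in A}\pm X(f-l_A)$.

If $A$ has level $k$, then $M_A$ is the maximum, over the children $A'$ of $A$, of the variables $\sup_{f\in A'}\pm X(f-l_A)$. Each is dominated by $\xi(g_A)$, because $0\leqslant f-l_A\leqslant g_A$. Its mean is $\mathbb EM_{A'}$, because $X$ is centred. Lemma 2.1(c) gives
$$
\mathbb EM_A\leqslant\max_{A'}\mathbb EM_{A'}+\delta_k\lceil\log_2N_{k+1}\rceil.
$$
Moreover $\mathbb EM_A\leqslant\nu(g_A)$, which tends to zero uniformly over the cells of level $k$ as $k\to\infty$. Iterate, and compare the resulting series with the integral. □

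Let $\mathcal A(d,D,k)$ be the family of subsets of $\mathbb R^d$ that are Boolean combinations of at most $k$ sets $\{P>0\}$, with $P$ a polynomial of degree at most $D$. Half-spaces, ellipsoids and polytopes with a bounded number of facets are of this form.

COROLLARY 3.5. *Let $\mathbf S\subset\mathbb R^d$ be closed and $\mathcal C\subset\mathcal A(d,D,k)$. There is a constant $C=C(d,D,k)$ such that $N_{[\,]}(\mathcal C,\varepsilon,Q)\leqslant(2/\varepsilon)^C$ for all probability measures $Q$ and $0<\varepsilon\leqslant1$, and*
$$
\mathbb E\sup_{A\in\mathcal C}|\xi(A)-\nu(A)|\leqslant C\sigma.
$$

*Proof.* The bracketing bound is known from random sampling arguments in geometry (Clarkson [8]), and we recall a proof. Brackets for $k$ sets give brackets for their Boolean combinations. Mapping each point to its vector of monomials, it therefore suffices to cover the sets $\{z\in\mathbb R^\ell:\langle\theta,z\rangle>0\}$ by polynomially many brackets of $Q$-measure at most $\varepsilon$.

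For $j\leqslant\ell$, the sets
$$
W(\theta_1,\dots,\theta_j)=\{z:\langle\theta_a,z\rangle>0>\langle\theta_b,z\rangle\text{ for some }a,b\}
$$
form a VC class whose dimension depends only on $\ell$. By the theorem of Vapnik and Chervonenkis, some set $T$ of size polynomial in $1/\varepsilon$ meets all those of measure greater than $\varepsilon$. Add a basis of $\mathbb R^\ell$ to $T$.

Given $\theta$, consider the cone of all $\theta'$ with $\langle\theta',z\rangle\geqslant0$ for those $z\in T$ where $\langle\theta,z\rangle\geqslant0$, and $\langle\theta',z\rangle\leqslant0$ for the other $z\in T$. It contains $\theta$ and no line. Thus $\theta$ is a combination, with positive coefficients, of $j\leqslant\ell$ extreme rays $\theta_1,\dots,\theta_j$ of this cone. The corresponding set $W$ misses $T$, so $Q(W)\leqslant\varepsilon$. With $U=\bigcup_a\{\langle\theta_a,\cdot\rangle>0\}$,
$$
U\setminus W\subset\{\langle\theta,\cdot\rangle>0\}\subset U.
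$$
An extreme ray is determined by $\ell-1$ elements of $T$ and a sign. Hence there are at most $(2|T|^{\ell-1}+1)^\ell$ such brackets.

For the inequality, add the empty set to $\mathcal C$ and apply Theorem 3.4 with both signs, taking $l=0$, $g=1$, $\delta^2=2\sigma^2$ and
$$
m=\operatorname{Cov}(\xi(\cdot),\xi(\mathbf S))+\sigma^2\nu/\nu(\mathbf S).
$$
This choice of $m$ is allowed by (2). □

## 4. Convergence of the Estimator

Let $(\xi_t)$ and $(\eta_t)$ each satisfy **(A1)** and **(A2)**, with means $\nu$ and $\mu$. Nothing is assumed about their joint law. Suppose that $\mu\ll\nu$ and that $f=\mathrm d\mu/\mathrm d\nu$ is bounded by a known constant $B$. For a finite partition $\Pi$ of $\mathbf S$ and $s\in I\in\Pi$, put
$$
f_{n,\Pi}(s)=\min\left(B,\frac{\overline\eta_n(I)}{\overline\xi_n(I)}\right),\qquad g_\Pi(s)=\frac{\mu(I)}{\nu(I)},
$$
where a ratio with zero denominator is zero. This is the estimator of [15] truncated at $B$. For thinning and marking, where $\eta_t\leqslant\xi_t$, truncation at $B=1$ has no effect. Recall that $R_n\to0$ *almost completely* if $\sum_n\mathbb P(|R_n|>\varepsilon)<\infty$ for every $\varepsilon>0$.

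THEOREM 4.1. *Let $\mathcal C$ have VC dimension at most $V$, with $V\geqslant1$. Let $\mathcal P_n$ be a nonempty family of partitions of $\mathbf S$ into at most $k_n\leqslant n$ members of $\mathcal C$, and put*
$$
R_n=\sup_{\Pi\in\mathcal P_n}\int|f_{n,\Pi}-g_\Pi|\,\mathrm d\nu.
$$

(a) *For $n\geqslant2$ and an absolute constant $C$,*
$$
\mathbb ER_n\leqslant C(\sigma_\eta+B\sigma_\xi)\sqrt{\frac{k_nV\log n}{n}}+\frac{CB\nu(\mathbf S)}{n}.
$$

(b) *If $k_n\log n/n\to0$, then $R_n\to0$ almost completely. Suppose also that all cells of the partitions in $\mathcal P_n$ have diameter at most $\theta_n\to0$. Then $\int|f_{n,\Pi_n}-f|\,\mathrm d\nu\to0$ almost completely, for any measurable data-dependent choice of $\Pi_n\in\mathcal P_n$.*

(c) *If $\mathcal P_n$ consists of one deterministic partition into $k_n$ arbitrary Borel sets, then* (b) *holds with $k_n/n\to0$ in place of $k_n\log n/n\to0$.*

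Lemma 2.1(b) will reduce the almost complete convergence to a statement about total masses. We therefore first extend the theorem of Hsu and Robbins [13] to associated variables. Finite variance is already necessary in the independent case (Erdős [10]).

LEMMA 4.2. *Under* **(A1)** *and* **(A2)**, *let $S_n=\sum_{t=1}^n(\xi_t-\nu)(\mathbf S)$. Then, for every $\varepsilon>0$,*
$$
\sum_{n\geqslant1}\frac1n\,\mathbb E(|S_n|-\varepsilon n)_+<\infty.
$$

*Proof.* We treat the upper tail. The lower one is identical, since a common change of sign preserves the association of real variables.

Fix a smooth nondecreasing function $h$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t>0$, let $\varphi_t$ vanish on $(-\infty,0]$ and satisfy $\varphi_t''(x)=h(x/t)$. The function $\varphi_t'-\varphi_{2t}'$ is nonnegative and equals $c_0t$ on $[2t,\infty)$, where $c_0=\int_0^1(1-h)>0$. Thus
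$$
0\leqslant\varphi_t''\leqslant1,\qquad|\varphi_t^{(4)}|\leqslant Ct^{-2},\qquad\varphi_t(x)-\varphi_{2t}(x)\geqslant c_0t(x-2t)_+.\tag{5}
$$

Let $U=S_n$ and $W=S_{2n}-S_n$, and let $W^*$ be a copy of $W$ independent of $U$. By Hoeffding's identity and association,
$$
\mathbb E\varphi_t(U+W)-\mathbb E\varphi_t(U+W^*)=\iint\varphi_t''(a+b)\operatorname{Cov}(\mathbf I_{U>a},\mathbf I_{W>b})\,\mathrm da\,\mathrm db\leqslant\operatorname{Cov}(U,W).
$$
Since $\varphi_t$, $\varphi_t'$ and $\varphi_t''$ vanish at $0$, Taylor's formula in each of the two variables gives
$$
|\varphi_t(a+b)-\varphi_t(a)-\varphi_t(b)-a\varphi_t'(b)-b\varphi_t'(a)|\leqslant Ca^2b^2t^{-2}.
$$
The variables $U$ and $W^*$ are independent and centred, with variance at most $n\sigma_\xi^2$. Hence
$$
\mathbb E\varphi_t(S_{2n})\leqslant2\,\mathbb E\varphi_t(S_n)+\operatorname{Cov}(U,W)+Cn^2\sigma_\xi^4t^{-2}.
$$

Put $T_n=n^{-1}\mathbb E\varphi_{\varepsilon n}(S_n)$ and $v_n=n^{-1}\operatorname{Var}S_n$, so that $\operatorname{Cov}(U,W)=n(v_{2n}-v_n)$. Taking $t=\varepsilon n$, dividing by $2n$ and using (5), we find
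$$
\frac{c_0\varepsilon}{2}\,\mathbb E(S_{2n}-2\varepsilon n)_+\leqslant T_n-T_{2n}+\frac{v_{2n}-v_n}{2}+\frac{C\sigma_\xi^4}{\varepsilon^2n}.
$$
Here $0\leqslant T_n<\infty$ and $v_n\leqslant\sigma_\xi^2$. Summing over the powers of two therefore gives $\sum_j\mathbb E(S_{2^j}-\varepsilon2^j)_+<\infty$.

For $2^{j-1}<n\leqslant2^j$, Lemma 2.1(b) gives $\mathbb E(S_n-2\varepsilon n)_+\leqslant\mathbb E(S_{2^j}-\varepsilon2^j)_+$. The sum of $1/n$ over this range is at most $1$, and $\varepsilon$ is arbitrary. □

*Proof of Theorem 4.1.* Since $\mu(I)\leqslant B\nu(I)$, on each cell $I$ we have
$$
\nu(I)\,|f_{n,\Pi}-g_\Pi|\leqslant|\overline\eta_n(I)-\mu(I)|+B\,|\overline\xi_n(I)-\nu(I)|.
$$
This holds whether or not the ratio is truncated, and also when $\overline\xi_n(I)=0$. Let $\mathcal U_n$ be the class of unions of at most $k_n$ members of $\mathcal C$. Put $\Delta_n^\xi=\sup_{A\in\mathcal U_n}|\overline\xi_n(A)-\nu(A)|$, and define $\Delta_n^\eta$ similarly. Grouping the cells by the sign of their deviation gives
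$$
R_n\leqslant2\Delta_n^\eta+2B\Delta_n^\xi.
$$
Approximating each member of a union within $\varepsilon/k_n$ shows that $H(\mathcal U_n,\varepsilon)\leqslant Ck_nV\log(2k_n/\varepsilon)$. Now (4), with $\varepsilon=1/n$, proves (a).

For (b), let $M_n^\pm=n\sup_{A\in\mathcal U_n}\pm(\overline\xi_n-\nu)(A)$. By the preceding bound, $\mathbb EM_n^\pm\leqslant\varepsilon n$ for large $n$. Both $M_n^+$ and $S_n-M_n^+$ are nondecreasing functions of the sample, while $M_n^-$ and $-S_n-M_n^-$ are nonincreasing. By Markov's inequality and Lemma 2.1(b), for large $n$,
$$
\mathbb P(M_n^\pm>3\varepsilon n)\leqslant\frac{\mathbb E(\pm S_n-\varepsilon n)_+}{\varepsilon n}.
$$
This is summable by Lemma 4.2. The same argument applies to $\eta$, so $R_n\to0$ almost completely.

For any bounded Lipschitz function $f_0$ and any $\Pi\in\mathcal P_n$,
$$
\int|g_\Pi-f|\,\mathrm d\nu\leqslant2\int|f-f_0|\,\mathrm d\nu+\operatorname{Lip}(f_0)\,\theta_n\,\nu(\mathbf S).
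$$
Such functions are dense in $L^1(\nu)$, which completes the proof of (b). For (c), let $\mathcal U_n$ consist of the unions of cells, so that $H(\mathcal U_n,\varepsilon)\leqslant1+k_n$. □

## 5. The Uniform Central Limit Theorem

We now study the process $G_n(f)=\sqrt n\,(\overline\xi_n(f)-\nu(f))$ as an element of $\ell^\infty(\mathcal F)$. Convergence in distribution is understood as in [22], and $m$ is the measure defined in Section 2.

THEOREM 5.1. *Suppose that* **(A1)** *and* **(A2)** *hold, and let $\mathcal F$ be a class of $[0,1]$-valued functions. Assume one of the following conditions:*

(a) $\displaystyle\int_0^1\log N_{[\,]}(\mathcal F,\varepsilon,m)\,\mathrm d\varepsilon<\infty$;

(b) *$H(\mathcal F,\varepsilon)\leqslant V\log(2/\varepsilon)$ for some $V$ and all $0<\varepsilon\leqslant1$, $\mathbb E\xi_0(\mathbf S)^p<\infty$ for some $p>2$, and*
$$
\log n\sum_{t\geqslant n}c(t)\longrightarrow0.\tag{6}
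$$

*Then $G_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process with covariance*
$$
\Gamma(f,g)=\sum_{t\in\mathbb Z}\operatorname{Cov}(\xi_0(f),\xi_t(g)).
$$

By Corollary 3.5, condition (a) holds for semialgebraic sets of bounded complexity, for every $m$. It is stronger than the square root entropy condition of Ossiander [20] for independent observations. The entropy bound in (b) holds for every VC or VC-subgraph class, and (6) holds if $\sum_{t\geqslant2}c(t)\log t<\infty$.

Part (a) will follow from Theorem 3.4. For part (b), we divide the sample into blocks and refine the two lemmas behind Theorem 3.1. In the refined bounds, the main cost of dependence is the covariance between distinct blocks, instead of the whole variance. Lemma 5.2 treats the links of a chain of nets, and Lemma 5.3 treats the distance to the last net.

Both lemmas use the following notation. Let $\zeta_1,\dots,\zeta_r$ be associated, and put
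$$
Z=\sum_k\zeta_k,\qquad\sigma_Z^2=\operatorname{Var}Z(\mathbf S),\qquad\kappa=\sum_{k\neq l}\operatorname{Cov}(\zeta_k(\mathbf S),\zeta_l(\mathbf S)).
$$
Fix $\tau>0$. For $x\in\mathcal M$ write $x''=(1-\tau/x(\mathbf S))_+\,x$, with $0''=0$, and $x'=x-x''$. The map $x\mapsto x''$ is nondecreasing, and $x''(\mathbf S)=(x(\mathbf S)-\tau)_+$. Comparing $x$ and $y$ with $x\vee y$ shows that $\|x''-y''\|\leqslant\|x-y\|$, so $\|x'-y'\|\leqslant2\|x-y\|$. Put
$$
Z'=\sum_k\zeta_k',\qquad Y_k=\zeta_k'-\mathbb E\zeta_k',\qquad Y=\sum_kY_k,
$$
and note that $\|Y_k\|\leqslant2\tau$.

Suppose that $K_k(s,\cdot)$ is a function of $(\zeta_l')_{l\neq k}$ only, is $L$-Lipschitz in each of these arguments, and depends on $s$ as in Lemma 2.2. Then
$$
\sum_k\left|\mathbb E\int K_k\,\mathrm dY_k\right|\leqslant4L\kappa.\tag{7}
$$
Indeed, apply Lemma 2.2 with $\rho=\zeta_k$ and with $\rho=\zeta_k''$, taking $L_k=0$ and $L_l=2L$ otherwise. The second covariance bound is no larger than the first, because $\zeta_k(\mathbf S)-\zeta_k''(\mathbf S)=\min(\zeta_k(\mathbf S),\tau)$ is nondecreasing.

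LEMMA 5.2. *Let $\mathcal D$ consist of $N$ functions with values in $[-1,1]$, and let $v=\max_{f\in\mathcal D}\sum_k\operatorname{Var}\zeta_k'(f)$. For $0<\beta\leqslant1/(4\tau)$,*
$$
\mathbb E\max_{f\in\mathcal D}Y(f)\leqslant\frac{\log N}{\beta}+\beta\bigl(v+4\kappa+8\tau\sigma_Z\lceil\log_2N\rceil\bigr).
$$

*Proof.* For $0\leqslant u\leqslant1$, define
$$
\Phi(u)=\log\sum_{f\in\mathcal D}\prod_k(1+u\beta Y_k(f)).
$$
All factors lie in $[1/2,3/2]$. Let $w_f^{(k)}$ be the probability weights proportional to $\prod_{l\neq k}(1+u\beta Y_l(f))$. Put $K_k(s)=\sum_fw_f^{(k)}f(s)$ and $a_k=\beta\int K_k\,\mathrm dY_k$. Then
$$
\Phi'(u)=\sum_k\frac{a_k}{1+ua_k}\leqslant\sum_ka_k.
$$
The derivative of $K_k(s)$ with respect to $Y_l$, in the direction $z$, is the covariance of $f(s)$ and $u\beta z(f)/(1+u\beta Y_l(f))$ under these weights. Its modulus is at most $2u\beta\|z\|$ on the convex set where all $\|Y_l\|\leqslant2\tau$. By (7), $\mathbb E\Phi'(u)\leqslant8u\beta^2\kappa$, and therefore
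$$
\mathbb E\Phi(1)\leqslant\log N+4\beta^2\kappa.
$$

Let $Q(f)=\sum_kY_k(f)^2$. Since $\log(1+t)\geqslant t-t^2$ for $|t|\leqslant1/2$,
$$
\beta\max_fY(f)\leqslant\Phi(1)+\beta^2\max_fQ(f).
$$
Each $Q(f)$ is $8\tau$-Lipschitz in each $\zeta_k$, and so is dominated by $8\tau Z(\mathbf S)$. Lemma 2.1(c) gives $\mathbb E\max_fQ(f)\leqslant v+8\tau\sigma_Z\lceil\log_2N\rceil$. □

LEMMA 5.3. *Let $\pi$ and $\mathcal H$ be as in Lemma 2.3. Suppose that $\mathbb EZ(\mathbf S)\leqslant M$ and $\sup_{h\in\mathcal H}\mathbb EZ(h)\leqslant\varepsilon M$. For $0<\gamma\leqslant1/\tau$,*
$$
\mathbb E\sup_{h\in\mathcal H}Z'(h)\leqslant10\varepsilon M+\frac{16H(\mathcal F,\varepsilon)}{\gamma}+2\gamma\kappa.
$$

*Proof.* Let $g(x)$ be the maximum of $x(h)$ over a finite subclass of $\mathcal H$. Given measures $x_1,\dots,x_r$ of mass at most $\tau$, construct independent point processes $\chi_1,\dots,\chi_r$ as follows. The process $\chi_k$ has a single point in $\mathrm ds$ with probability $\gamma x_k(\mathrm ds)$, and is empty otherwise. Put
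$$
\Psi(x)=\mathbb Eg\Bigl(\sum_k\chi_k\Bigr),\qquad K_k(s,x)=\mathbb E\Bigl[g\Bigl(\delta_s+\sum_{l\neq k}\chi_l\Bigr)-g\Bigl(\sum_{l\neq k}\chi_l\Bigr)\Bigr].
$$
The function $K_k$ does not depend on $x_k$. It is $\gamma$-Lipschitz in each other argument, by coupling, as in Lemma 3.3.

The function $\Psi$ is affine in each $x_k$. Along $x_k(u)=\mathbb E\zeta_k'+uY_k$ we thus have
$$
\frac{\mathrm d}{\mathrm du}\Psi(x(u))=\gamma\sum_k\int K_k(s,x(u))\,Y_k(\mathrm ds).
$$
By (7), the expectation of this derivative is at most $4u\gamma^2\kappa$. Jensen's inequality now gives
$$
\gamma\,\mathbb Eg(Z')\leqslant\mathbb E\Psi(x(1))\leqslant\Psi(x(0))+2\gamma^2\kappa.
$$
Bound $\Psi(x(0))$ by Lemma 2.3 with $a=\gamma M$, and let the subclass increase to $\mathcal H$. □

*Proof of Theorem 5.1.* We may suppose that $\nu\neq0$. A stationary associated sequence of square integrable random vectors with summable covariances satisfies the central limit theorem (Burton et al. [5]). This applies to $(\xi_t(f_1),\dots,\xi_t(f_q))$, since $0\leqslant\operatorname{Cov}(\xi_0(f),\xi_t(g))\leqslant c(t)$ for $[0,1]$-valued $f$ and $g$. Hence the finite-dimensional distributions converge as stated.

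By Theorems 1.5.4 and 1.5.6 in [22], it remains to find finite partitions of $\mathcal F$ for which the largest oscillation of $G_n$ within a cell has arbitrarily small expectation as $n\to\infty$.

*Case* (a). Partition $\mathcal F$ into at most $N=N_{[\,]}(\mathcal F,\delta,m)$ cells $A$, each contained in a $\delta$-bracket $[l_A,l_A+g_A]$ with $[0,1]$-valued endpoints. Put $M_A^\pm=\sup_{f\in A}\pm G_n(f-l_A)$. The oscillation on $A$ is $M_A^++M_A^-$. By (3), Theorem 3.4 applies to $\sqrt n\,\overline\xi_n$, and gives
$$
\mathbb EM_A^\pm\leqslant R(\delta):=4\int_0^\delta\lceil\log_2N_{[\,]}(\mathcal F,\varepsilon,m)\rceil\,\mathrm d\varepsilon.
$$
Lemma 2.1(b), with $T=\pm G_n(g_A)$, shows that for $t\geqslant0$
$$
\mathbb E\max_{A,\pm}M_A^\pm\leqslant R(\delta)+t+\sum_A\mathbb E(|G_n(g_A)|-t)_+.
$$
Each $G_n(g_A)$ is bounded in $L^2$ and converges to a centred normal variable of variance at most $\delta^2$. The limit of the last sum is therefore at most $N\delta\exp(-t^2/(2\delta^2))$. With $t=\delta\sqrt{2\log N}$ we obtain
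$$
\limsup_n\mathbb E\max_{A,\pm}M_A^\pm\leqslant R(\delta)+\delta\sqrt{2\log N}+\delta.
$$
By (a), the right side tends to zero with $\delta$.

*Case* (b). Constants may now depend on $V$ and on the law of the sequence. Choose $\alpha>0$ with $(p-1)(1/2-2\alpha)>1/2$, and put
$$
b=\lceil n^\alpha\rceil,\qquad\tau=n^{1/2-\alpha}.
$$
Divide $\{1,\dots,n\}$ into consecutive blocks of length $b$, the last one possibly shorter. Let $\zeta_k$ be the sum of the $\xi_t$ over block $k$. Then $\sigma_Z\leqslant\sigma_\xi\sqrt n$.

There are at most $n/b$ boundaries between blocks, and each separates at most $t$ pairs of indices at distance $t$. Thus, by (6),
$$
\kappa\leqslant2n\sum_{t\geqslant1}c(t)\min(1,t/b)\leqslant2n\Bigl(\sigma_\xi^2b^{-1/2}+\sum_{t>\sqrt b}c(t)\Bigr)=o(n/\log n).
$$
Consequently $\omega_n=\kappa/n+n^{-\alpha}\log n$ satisfies $\omega_n\log n\to0$. For $i=1,2$, the moment assumption gives
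$$
\sum_k\mathbb E\,\zeta_k''(\mathbf S)^i\leqslant\tau^{i-p}\,n\,b^{p-1}\,\mathbb E\xi_0(\mathbf S)^p=o(\tau^{i-1}\sqrt n).\tag{8}
$$
The case $i=1$ shows that $\mathbb E\sup_{f}|G_n(f)-n^{-1/2}Y(f)|\to0$. It therefore suffices to study $Y$.

Let $\varepsilon_j=2^{-2^j}$, and let $\pi_jf$ be the nearest centre to $f$ in a minimal $\varepsilon_j$-net for $m/m(\mathbf S)$. Let $J$ be the first index with $\varepsilon_J\leqslant1/n$, so that $2^J\leqslant C\log n$. The class
$$
\mathcal D_j=\{\pm(\pi_{j+1}f-\pi_jf):f\in\mathcal F\}
$$
has at most $\exp(C2^j)$ members, and each member $h$ satisfies $|h|\leqslant1$ and $m(h^2)\leqslant C\varepsilon_j$. By (3) and (8),
$$
\sum_k\operatorname{Var}\zeta_k'(h)\leqslant2n\,m(h^2)+2\sum_k\mathbb E\,\zeta_k''(\mathbf S)^2\leqslant Cn(\varepsilon_j+\omega_n).
$$
For $j<J$ we also have $\tau\sigma_Z2^j\leqslant Cn\omega_n$.

Apply Lemma 5.2 with $\beta^2=2^j/(n(\varepsilon_j+\omega_n))$. This is allowed for large $n$, because $\beta\tau\leqslant Cn^{-\alpha/2}$ uniformly in $j<J$. We obtain
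$$
\mathbb E\max_{h\in\mathcal D_j}Y(h)\leqslant C\sqrt{n2^j(\varepsilon_j+\omega_n)}.\tag{9}
$$

For the remainder, apply Lemma 5.3 with $\pi=\pi_J$, $\varepsilon=\varepsilon_J$, $M=n\,m(\mathbf S)$ and $\gamma^2=\log n/(n\omega_n)$. Its hypotheses hold because $\nu\leqslant m$ and $\gamma\tau\leqslant n^{-\alpha/2}$. Since $H(\mathcal F,\varepsilon_J)\leqslant C\log n$ and
$$
|Y(f-\pi_Jf)|\leqslant Z'(|f-\pi_Jf|)+m(\mathbf S),
$$
we find
$$
\mathbb E\sup_f|Y(f-\pi_Jf)|\leqslant C+C\sqrt{n\omega_n\log n}=o(\sqrt n).\tag{10}
$$

Fix $j_0$. Add (10) to the bounds (9) for $j_0\leqslant j<J$, and note that $\sum_{j<J}\sqrt{2^j\omega_n}\leqslant C\sqrt{\omega_n\log n}\to0$. This gives
$$
\limsup_n\mathbb E\sup_{f\in\mathcal F}|G_n(f)-G_n(\pi_{j_0}f)|\leqslant C\sum_{j\geqslant j_0}\sqrt{2^j\varepsilon_j}.
$$
The right side tends to zero as $j_0\to\infty$. The level sets of $\pi_{j_0}$ provide the required partitions. □

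## References

1. Adams, T. M. and Nobel, A. B.: Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling, *Ann. Probab.* **38** (2010), 1345–1367.
2. Arcones, M. A. and Yu, B.: Central limit theorems for empirical and U-processes of stationary mixing sequences, *J. Theoret. Probab.* **7** (1994), 47–71.
3. Barbour, A. D., Holst, L. and Janson, S.: *Poisson Approximation*, Oxford Univ. Press, 1992.
4. Birkel, T.: Moment bounds for associated sequences, *Ann. Probab.* **16** (1988), 1184–1193.
5. Burton, R. M., Dabrowski, A. R. and Dehling, H.: An invariance principle for weakly associated random vectors, *Stoch. Proc. Appl.* **23** (1986), 301–306.
6. Burton, R. M. and Waymire, E.: Scaling limits for associated random measures, *Ann. Probab.* **13** (1985), 1267–1278.
7. Cesa-Bianchi, N., Mansour, Y. and Stoltz, G.: Improved second-order bounds for prediction with expert advice, *Mach. Learn.* **66** (2007), 321–352.
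8. Clarkson, K. L.: New applications of random sampling in computational geometry, *Discrete Comput. Geom.* **2** (1987), 195–222.
9. Dagan, Y. and Feldman, V.: PAC learning with stable and private predictions, in *Proc. Conference on Learning Theory*, 2020, arXiv:1911.10541.
10. Erdős, P.: On a theorem of Hsu and Robbins, *Ann. Math. Statist.* **20** (1949), 286–291.
11. Francisci, G. and Vidyashankar, A. N.: Functional limit laws for the intensity measure of point processes and applications, Preprint, 2024, arXiv:2402.05087.
12. Gromov, M. and Milman, V. D.: A topological application of the isoperimetric inequality, *Amer. J. Math.* **105** (1983), 843–854.
13. Hsu, P. L. and Robbins, H.: Complete convergence and the law of large numbers, *Proc. Nat. Acad. Sci. USA* **33** (1947), 25–31.
14. Ioannides, D. A. and Roussas, G. G.: Exponential inequality for associated random variables, *Stat. Probab. Lett.* **42** (1999), 423–431.
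15. Jacob, P. and Oliveira, P. E.: Histograms and associated point processes, *Stat. Inference Stoch. Process.* **2** (1999), 227–251.
16. Louhichi, S.: Weak convergence for empirical processes of associated sequences, *Ann. Inst. H. Poincaré Probab. Statist.* **36** (2000), 547–567.
17. Lugosi, G. and Nobel, A.: Consistency of data-driven histogram methods for density estimation and classification, *Ann. Statist.* **24** (1996), 687–706.
18. Newman, C. M.: Asymptotic independence and limit theorems for positively and negatively dependent random variables, in Y. L. Tong (ed.), *Inequalities in Statistics and Probability*, IMS Lecture Notes 5, 1984, pp. 127–140.
19. Newman, C. M. and Wright, A. L.: Associated random variables and martingale inequalities, *Z. Wahrsch. Verw. Gebiete* **59** (1982), 361–371.
20. Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.* **15** (1987), 897–919.
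21. Poinas, A., Delyon, B. and Lavancier, F.: Mixing properties and central limit theorem for associated point processes, *Bernoulli* **25** (2019), 1724–1754.
22. van der Vaart, A. W. and Wellner, J. A.: *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
23. Vapnik, V. N. and Chervonenkis, A. Ya.: On the uniform convergence of relative frequencies of events to their probabilities, *Th. Probab. Appl.* **16** (1971), 264–280.
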